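# Sharp Minimax Regret for Queueing Bandits With Linear Reward and Workload Fairness

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the QLBF model of Wang, Xie and Lui, a server divides its capacity among $K$ queues, earns an unknown linear reward, and pays a penalty on the weighted variance of the queue lengths. Their bounds place the regret over $T$ rounds between $\Omega(\sqrt T)$ and $O(\sqrt T\log T)$. We show that neither order is tight. For every arrival law with positive rates, and priority weights that may depend on the past, the minimax expected regret is $(1+o(1))(K-1)g\sqrt{(T\log T)/2}$, where $g$ is the noise level. The logarithm is caused by the range of the weights. If all weights lie within a factor $\kappa$ of one another, the regret is $(1+o(1))(K-1)g\sqrt{T\log\min\{\kappa^2,\sqrt T\}}$ as $\kappa,T\to\infty$. For bounded $\kappa$, we obtain $O(\sqrt T)$ regret with no logarithmic factor, although the action set changes in every round. This rate is unattainable for general linear bandits with changing action sets.**

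***Index Terms*—Fairness, linear bandits, minimax regret, queueing problems.**

## I. Introduction

Base stations and edge computing nodes must earn reward from the queues they serve while keeping backlogs balanced. They rarely know the rewards or the arrival laws beforehand. Wang, Xie and Lui [1] formalized this task as QLBF (queueing linear bandits with nonlinear fairness guarantee). Their Theorem 1 and Corollary 2 give regret $O(\sqrt T\log T)$, and their Theorem 3 states a lower bound of order $\sqrt{KT}$.

A small example shows what lies between these bounds. Two queues have the same reward, the same arrival law, the same long backlog and a common priority weight $w$. A server of unit capacity gives them $1/2+z$ and $1/2-z$. With suitably normalized penalty coefficients, this costs $2w^2z^2$ relative to the even split. Table I compares the cost of experimenting with the cost of acting on a wrong estimate.

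TABLE I. Two Costs in a Two-Queue System

| Weight | Trying $z=0.1$ | Misjudging the reward gap by $0.01$ |
|---|---|---|
| $w=1$ | $2\times10^{-2}$ | $1.25\times10^{-5}$ |
| $w=0.1$ | $2\times10^{-4}$ | $1.25\times10^{-3}$ |

A large weight makes information expensive, and a small weight makes it necessary. If the weight keeps falling, the server has to learn the rewards again at each finer scale. The regret should therefore depend on how many scales the weights span.

We prove that it does. Let $\kappa\in[1,\infty]$ bound the ratio of any two weights, and put

$$\ell\triangleq1+\log\min\{\kappa^2,\sqrt T\}.$$

The setting of [1] imposes no positive lower bound on the weights, so it corresponds to $\kappa=\infty$. Table II summarizes our results.

TABLE II. Expected Regret as $T\to\infty$

| Setting | Upper bound | Lower bound |
|---|---|---|
| Bounds of [1] | $O(\sqrt T\log T)$ | $\Omega(\sqrt T)$ |
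| $\kappa=\infty$, worst arrival law | $O(gK\sqrt{T\log T})$ | $\Omega(gK\sqrt{T\log T})$ |
| $\kappa\to\infty$, positive arrival rates | $(1+o(1))(K-1)g\sqrt{T\ell}$ | $(1-o(1))(K-1)g\sqrt{T\ell}$ |
| Fixed $2\le\kappa<\infty$, positive arrival rates | $O(\sqrt T)$ | $\Omega(\sqrt T)$ |

The upper bounds use three properties of queues. A queue worth serving can be probed at bounded cost, however long the backlogs are. Unserved work stays in the queue, so probes cannot remain small. Finally, the curvature of the fairness penalty limits how much a low-regret algorithm explores.

Section II reviews related work, and Section III states the model. Sections IV and V give the algorithm and the theorems. Section VI discusses applications, Section VII contains the proofs, and Section VIII concludes.

## II. Related Works

Queueing bandits [2], [3] learn service rates and measure regret in queue length. QLBF has a different objective, and we know of no earlier improvement of the bounds in [1].

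For linear bandits in dimension $K$ with changing action sets, optimism gives regret $O(K\sqrt T\log T)$ [4]. Li, Wang and Zhou [5] proved a lower bound of $\Omega(K\sqrt{T\log T})$, which Li et al. [6] matched up to iterated logarithms. The log-determinant sampling rule of Foster et al. [7], combined with online regression, gives $O(K\sqrt{T\log T})$. We use that rule, and the order in our Theorem 1(a) is what their reduction would suggest. Our main contributions are the smaller bounds in Theorems 1(b) and 2 and the matching lower bounds.

Bounds without logarithms are known for a *fixed* action set. They cover spheres [8], ellipsoids [9] and, by recent work of K. Wang [10] and Gopalan [11], all compact sets. They do not apply to QLBF, where the action set and the penalty depend on past decisions.

Our estimator combines action centering [12], [13] with a doubly robust correction [14]. Our lower bound borrows the Gaussian-prior comparison of exploration and estimation costs from [8], and the use of geometric scales from [5]. The construction in [5] rescales the action sets, which a QLBF environment cannot choose freely. We rescale the curvature instead, and we must also control the learner's influence on the queues.

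## III. Model and Problem Formulation

We use the model of [1]. We write $\|x\|$ for the Euclidean norm and $\|x\|_M^2=x^\top Mx$. Throughout, $K\ge2$, and the constants $b,c,d,g,s,\xi,\bar w$ are positive. The learner knows these constants and $T$.

### A. Queueing Model

The arrival vectors $\Lambda_t\in[0,b]^K$ have a common unknown law $\mathcal D$ with mean $\nu$. Each is independent of everything up to and including the allocation in round $t$. Put

$$m\triangleq\min_k\mathbb E\min\{\Lambda_{k,t},c\}.$$

Thus $m>0$ exactly when all arrival rates are positive. The initial length vector $L_0\ge0$ is arbitrary, and we assume no stability condition.

### B. Action and Feedback

In round $t$, the learner chooses $A_t$ from

$$\mathcal A_t\triangleq\{A:0\le A\le L_{t-1},\ \|A\|_1\le c\}.$$

It observes $\Lambda_t$ and $R_t=A_t^\top\mu+\eta_t$, and the lengths become $L_t=L_{t-1}+\Lambda_t-A_t$. The unknown vector $\mu$ satisfies $\mu\ge0$ and $\|\mu\|\le d$. Given the past and $A_t$, the noise has mean zero and variance at most $g^2$. This includes the sub-Gaussian noise of [1].

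### C. Fairness and Utility Function

Before acting, the learner sees weights $w_t\in[\bar w/\kappa,\bar w]^K$, which may depend on the past. The penalty is $s$ times the sum of the variance of the entries of $w_t\circ L_t$ and $\xi\|w_t\circ L_t\|^2$. It equals $\|L_t\|_{H_t}^2$, where $H_t=H(w_t)$ and

$$H(w)\triangleq s\operatorname{diag}(w)\left[\left(\xi+\tfrac1K\right)I-\tfrac1{K^2}\mathbf1\mathbf1^\top\right]\operatorname{diag}(w).$$

Up to a term that does not depend on $A$, expected reward minus expected penalty is

$$u_t(A)=A^\top\mu-\|L_{t-1}+\nu-A\|_{H_t}^2.\tag{1}$$

We have $\underline hI\preceq H_t\preceq\bar hI$, where $\underline h\triangleq s\xi\bar w^2/\kappa^2$ and $\bar h\triangleq s(\xi+1/K)\bar w^2$.

### D. Online Learning Problem

Let $A_t^*$ maximize $u_t$ on $\mathcal A_t$. The instantaneous and expected regrets are

$$\mathrm{reg}_t\triangleq u_t(A_t^*)-u_t(A_t),\qquad\mathcal R\triangleq\mathbb E\sum_{t=1}^T\mathrm{reg}_t.$$

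First-order optimality of $A_t^*$ gives

$$\mathrm{reg}_t\ge\|A_t-A_t^*\|_{H_t}^2.\tag{2}$$

The minimax regret $\mathrm{Reg}_T^*(\kappa,\mathcal D)$ is the infimum over policies of the supremum of $\mathcal R$ over $\mu$, $L_0$, the noise and the weight rule. We write $\mathbb E_t$ for expectation given the past and $w_t$. We also use the abbreviations

$$\begin{aligned}\gamma&\triangleq d+4\bar h(b+c),&B&\triangleq5c\gamma,\\ Z&\triangleq c^2d^2+g^2K\log(1+T/K),&F&\triangleq\bar hKb^2(2+\log T).\end{aligned}$$

## IV. Algorithm Design

### A. The Main Idea of QLBF-CD

The logarithm in a linear bandit bound measures the ratio of final to initial information. Our algorithm, QLBF-CD (*Calibrate and Design*), first raises the information about each relevant queue to order $\sqrt T$. Afterwards, its main estimator counts only the information created by randomization, which (2) limits.

Probing an arbitrary queue can cost as much as the longest backlog, so we first screen the queues. In round $t$, let $q=2H_tL_{t-1}$ and $q^*=\max_kq_k$, and define

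$$\begin{aligned}\mathcal S_t&\triangleq\{k:q_k\ge q^*-2\gamma\},\\ \mathcal X_t&\triangleq\{A\in\mathcal A_t:\operatorname{supp}A\subseteq\mathcal S_t,\text{ and either }\|A\|_1=c\text{ or }A_j=L_{j,t-1}\text{ for some }j\in\mathcal S_t\}.\end{aligned}$$

*Lemma 1:* The compact set $\mathcal X_t$ contains a maximizer of $u_t$ over $\mathcal A_t$. Every action in $\mathcal X_t$ has instantaneous regret at most $B$.

A *probe* of $k\in\mathcal S_t$ gives $\min\{L_{k,t-1},c\}$ to queue $k$ and nothing to the others. This action lies in $\mathcal X_t$. A queue is *calibrated* once it has received

$$n\triangleq1+\lceil g\sqrt T/B\rceil$$

probes. If their total service is $a_k$ and their total reward is $y_k$, we set

$$\lambda_k\triangleq2c^2+a_k^2/n,\qquad\mu_k^0\triangleq a_ky_k/(n\lambda_k).$$

Until then, we use the placeholders $\lambda_k=2c^2$ and $\mu_k^0=0$.

### B. Deriving the Sampling and Update Rules

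The algorithm runs in one or two stages. Each stage has an orthogonal projection $P$ of rank $r$ and a vector $\mu^\circ$ that estimates $(I-P)\mu$. It maintains a matrix $W$ and an estimate $\hat\mu$.

Let $\hat\nu_t$ be the mean of the past arrivals, with $\hat\nu_1=(b/2)\mathbf1$. Put $\check\mu_t=P\hat\mu+\mu^\circ$, and let $\hat u_t$ be (1) with $(\check\mu_t,\hat\nu_t)$ in place of $(\mu,\nu)$. Given $\rho_t>0$, we follow [7] and choose a distribution $p_t$ on $\mathcal X_t$ maximizing

$$\mathbb E_{A\sim p}\hat u_t(A)+\rho_t\log\det\big(P\operatorname{Cov}_p(A)P\big).\tag{3}$$

The determinant is taken on $\operatorname{span}\{P(A-A'):A,A'\in\mathcal X_t\}$, and it is $1$ if this space is trivial. A maximizer exists, because (3) is an upper semicontinuous function of finitely many moments of $p$, and these range over a compact set. Ties are broken measurably. Let $\bar A_t$ and $\Sigma_t$ be the mean and covariance of $p_t$.

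To reduce variance, we use the ridge estimate $\tilde\mu_t=U_t^{-1}\sum_{l<t}R_lA_l$, where $U_t=c^2I+\sum_{l<t}A_lA_l^\top$. After playing $A_t\sim p_t$, we compute

$$\begin{aligned}\psi_t&=P(A_t-\bar A_t)(R_t-A_t^\top\tilde\mu_t)+P\Sigma_t(\tilde\mu_t-\check\mu_t),\\ W^+&=W+P\Sigma_tP,\qquad\hat\mu^+=\hat\mu+(W^+)^{-1}\psi_t.\end{aligned}\tag{4}$$

**Algorithm 1:** One stage of QLBF-CD.

1. Set $W=\operatorname{diag}(\lambda_k)$ and $\hat\mu=\mu^0$. Probe records carry over between stages.
2. In each round, observe $w_t$ and do one of the following.
   - *Probe round.* If $\mathcal S_t$ contains an uncalibrated queue $k$, probe it. If this completes its calibration, set $W_{kk}=\lambda_k$ and $\hat\mu_k=\mu_k^0$.
   - *Ordinary round.* Otherwise, play $A_t\sim p_t$ and replace $(W,\hat\mu)$ by $(W^+,\hat\mu^+)$.

For an ordinary round, define

$$\tau_t\triangleq\operatorname{tr}\big((W^+)^{-1}P\Sigma_tP\big),\qquad\theta_t\triangleq\frac{c^2}{\min\{\lambda_k:k\text{ calibrated}\}}\le\frac12.$$

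*One-stage version:* Take $P=I$, $\mu^\circ=0$ and

$$\rho_t=\sqrt{\frac{g^2(K+D_{t-1})+\theta_tZ}{KT}},$$

where $D_t$ sums $\tau_l$ over the ordinary rounds $l\le t$. This version needs neither $\kappa$ nor $m$.

*Two-stage version:* Total reward reveals $\mu$ along the average allocation at no extra cost, so only $K-1$ directions need exploring. Run a first stage of $N=\lceil T/\sqrt\ell\rceil$ rounds with $P=I$, $\mu^\circ=0$ and $\rho_t=g\sqrt{\ell/N}$. Let $V$ and $Y$ be the sums of the actions and of the rewards over its ordinary rounds.

Put $v=V/\|V\|$, and let $\hat y$ be $Y/\|V\|$ clipped to $[0,d]$. If $V=0$, let $v$ be a coordinate vector and $\hat y=0$. Run the second stage with $P=I-vv^\top$, $\mu^\circ=\hat yv$ and $\rho_t=\frac g2\sqrt{\ell/T}$. This version uses $\kappa$ but not $m$.

## V. Regret Analysis

### A. Regret Upper Bound

Let $\pi_\lambda$ be the probability that some queue is calibrated with $\lambda_k<\lambda$. Clearly $\pi_{2c^2}=0$. The next lemma shows that calibration almost always yields information of order $\sqrt T$ when $m>0$.

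*Lemma 2:* For $\lambda^*\triangleq2c^2+gm^2\sqrt T/(8B)$, we have $\pi_{\lambda^*}\le K\exp(-gm\sqrt T/(8Bc))$.

Write $\Delta_t=\mu-\check\mu_t$ and $\delta=\|(I-P)\mu-\mu^\circ\|$. We first bound the regret of one round by the estimation error, and then bound the cumulative error.

*Lemma 3:* In every ordinary round,

$$\mathbb E_t\mathrm{reg}_t\le r\rho_t+\frac{(\|\Delta_t\|_{\Sigma_t}+c\delta)^2}{4\rho_t}+2c\delta+2\|\nu-\hat\nu_t\|_{H_t}\sqrt{\mathbb E_t\mathrm{reg}_t}.$$

*Lemma 4:* Fix $\lambda\ge2c^2$ and put $\theta=c^2/\lambda$. Call an ordinary round *regular* if $\theta_t\le\theta$, and let $\sum'$ range over the regular rounds of one stage. Suppose that, on these rounds, $\rho_t$ is nondecreasing, $\rho_t\ge\rho_0$ and $\theta_t/\rho_t\le\vartheta$, for positive constants $\rho_0,\vartheta$. Then

$$(1-\theta)\,\mathbb E{\sum}'\frac{\|\Delta_t\|_{\Sigma_t}^2}{\rho_t}\le g^2\,\mathbb E{\sum}'\frac{\tau_t}{\rho_t}+\frac{2Kg^2+Tc^2\mathbb E\delta^2}{\rho_0}+12\vartheta Z,\tag{5}$$

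$$\mathbb E{\sum}'\tau_t\le r\log\left(1+\frac{\min\{c^2T,\mathcal R/\underline h\}}{r\lambda}\right).\tag{6}$$

Here $\mathcal R/\underline h=\infty$ if $\underline h=0$.

When $\mathcal R$ and $\lambda$ both have order $\sqrt T$, the horizon cancels in (6). This is how the logarithm disappears.

*Theorem 1:* For every $T$, $\mu$, $L_0$, arrival law and weight rule, one-stage QLBF-CD satisfies the following bounds.

(a) With no further assumption,

$$\mathcal R\le10gK\sqrt{T\big(1+\log(1+T/K)\big)}+6cd\sqrt{KT}+3KB+5F.$$

(b) If $m>0$ and $\kappa<\infty$, then, with $\Gamma\triangleq B/(\underline hm^2)$,

$$\mathcal R\le16gK\sqrt{T\log\Gamma}+4KB+6F+\frac{80Bc^2(Z+KB^2)}{g^2m^2}.$$

The number $\Gamma$ does not depend on $T$, and every term after the first in (b) is $O(\log T)$. The second stage sharpens the leading constant.

*Theorem 2:* If $m>0$, then for all $T$ and all $\kappa\in[1,\infty]$, two-stage QLBF-CD satisfies

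$$\mathcal R\le(K-1)g\sqrt{T\ell}+C\sqrt T\,\ell^{1/4},$$

where $C$ depends only on $K,b,c,d,g,s,\xi,\bar w$ and $m$.

### B. Regret Lower Bound

*Theorem 3:* Fix $K,b,c,d,g,s,\xi,\bar w$, and let the noise be independent $\mathcal N(0,g^2)$. The following hold as $T\to\infty$, uniformly in $\kappa$, even if the policy knows the arrival law and the weight rule.

(a) Let $\kappa\ge1$ and $\Lambda_t\equiv b\mathbf1$. There are an initial state and a deterministic weight sequence such that every policy has, for some admissible $\mu$,

$$\mathcal R\ge(\tfrac12-o(1))(K-1)g\sqrt{T\ell}.$$

(b) Let $\kappa\ge2$ and let the arrival law be arbitrary. There are an initial state and a history-dependent weight rule such that every policy has, for some admissible $\mu$,

$$\mathcal R\ge(1-o(1))(K-1)g\sqrt{T\ell}.$$

As in [1], the construction starts from long queues. For part (a), $L_0=c\mathbf1$ suffices if $b\ge c$. Even for constant weights, part (a) raises the dependence on the number of queues from $\sqrt K$ to $K$. Theorems 2 and 3(b) together give our main conclusion.

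*Corollary 4:* Fix any arrival law with positive rates. Then $\mathrm{Reg}_T^*(\kappa,\mathcal D)=\Theta(\sqrt{T\ell})$ uniformly over $\kappa\in[2,\infty]$. As $\kappa,T\to\infty$ at any relative speed,

$$\mathrm{Reg}_T^*(\kappa,\mathcal D)=(1+o(1))(K-1)g\sqrt{T\log\min\{\kappa^2,\sqrt T\}}.$$

In particular, $\mathrm{Reg}_T^*(\infty,\mathcal D)\sim(K-1)g\sqrt{(T\log T)/2}$.

## VI. Applications

*Fixed Service Classes:* Suppose that a wireless scheduler draws its weights from a fixed list of positive priorities, and that every flow has a positive rate. Then $\kappa$ is finite, and Theorem 1(b) gives $O(\sqrt T)$ regret. This holds under overload and under arbitrary reassignment of the priorities.

*Delay Balancing:* The weights $w_k=1/\nu_k$ suggested in [1] give $\kappa=\max_k\nu_k/\min_k\nu_k$. Differences between arrival rates then enter the leading term of Theorem 1(b) only through a logarithm.

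*Fading Priorities:* If weights may decay through many orders of magnitude, Theorem 3(a) shows that the factor $\sqrt\ell$ cannot be avoided in general, even when the schedule is announced in advance.

## VII. Proofs of Lemmas and Theorems

### A. Proof of Lemma 1

We drop time indices and write $L=L_{t-1}$. The absolute row sums of $H$ are at most $2\bar h$, so

$$\|\nabla u(A)-q\|_\infty\le\gamma\quad\text{for all }A\in\mathcal A.$$

The off-diagonal entries of $H$ are nonpositive, so $q_j\le2\bar hL_j$. Hence $L_j\le c$ implies $q_j\le\gamma$. Also $q^*\ge0$, since $L^\top q\ge0$, and $q=0$ when $L=0$.

Choose a maximizer $A^*$ with the largest $\ell_1$ norm, and put $G=\nabla u(A^*)$. Suppose $A_k^*>0$. Then $G_k\ge0$, so $q_k\ge-\gamma$, which gives $k\in\mathcal S$ if $q^*\le\gamma$. If instead $q^*=q_j>\gamma$, then $L_j>c$, and service can be shifted from $k$ to $j$. Thus $G_k\ge G_j$, and again $k\in\mathcal S$.

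Suppose next that $\|A^*\|_1<c$ and $A_j^*<L_j$ for all $j\in\mathcal S$. Then $G_j\le0$ on $\mathcal S$, so $q^*\le\gamma$. For $j\notin\mathcal S$, it follows that $G_j<q^*-\gamma\le0$. The vector $y=L+\nu-A^*$ is nonnegative and is positive on $\mathcal S$. Moreover,

$$0\ge y^\top G=y^\top\mu+2\|y\|_H^2\ge0.$$

Therefore $y$ vanishes off $\mathcal S$, and $y^\top G=\|y\|_H=0$. For small $\epsilon>0$, the action $A^*+\epsilon y$ is then a feasible maximizer of larger norm, a contradiction. So $A^*\in\mathcal X$.

For any $A\in\mathcal X$,

$$u(A^*)-u(A)\le q^\top(A^*-A)+2c\gamma\le4c\gamma+(c-\|A\|_1)(q^*-2\gamma).$$

If $\|A\|_1<c$, some $j\in\mathcal S$ has $L_j=A_j\le c$, so $q^*-2\gamma\le q_j\le\gamma$. In all cases the regret is at most $5c\gamma$. ∎

### B. Proof of Lemma 2

An uncalibrated queue $k$ is served only by its own probes. If these occur at $t_1<t_2<\cdots$, then probe $i+1$ serves at least $\min\{\Lambda_{k,t_i},c\}$.

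The decision to probe precedes that round's arrivals. These variables are therefore i.i.d., once we extend them by fresh copies if the probes stop early. They lie in $[0,c]$ and have mean at least $m$. By Chernoff's bound, the first $n-1$ of them sum to at least $(n-1)m/2$, except with probability $e^{-(n-1)m/(8c)}$.

Outside this exception, a completed calibration has $a_k^2/n\ge(n-1)m^2/8$. Use $n-1\ge g\sqrt T/B$ and take a union bound over $k$. ∎

### C. Proof of Lemma 3

Take $A_t^*\in\mathcal X_t$ and put $x=A_t^*-\bar A_t$. Mixing $p_t$ with mass $\epsilon$ at $A_t^*$ gives covariance $(1-\epsilon)\Sigma_t+\epsilon(1-\epsilon)xx^\top$. The derivative of (3) at $\epsilon=0$ is nonpositive, so

$$\hat u_t(A_t^*)-\mathbb E_t\hat u_t(A_t)\le r\rho_t-\rho_t\|Px\|^2_{(P\Sigma_tP)^{-1}},$$

with the inverse taken on the space used in (3).

Write $\Delta_t=Pz+z'$, where $z=\mu-\hat\mu$ and $\|z'\|=\delta$. Young's inequality gives

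$$\Delta_t^\top x\le\rho_t\|Px\|^2_{(P\Sigma_tP)^{-1}}+\frac{\|Pz\|^2_{\Sigma_t}}{4\rho_t}+2c\delta.$$

Since $\operatorname{tr}\Sigma_t\le c^2$, we have $\|Pz\|_{\Sigma_t}\le\|\Delta_t\|_{\Sigma_t}+c\delta$. Finally, (1) gives

$$\mathrm{reg}_t=\hat u_t(A_t^*)-\hat u_t(A_t)+\Delta_t^\top(A_t^*-A_t)+2(A_t^*-A_t)^\top H_t(\nu-\hat\nu_t).$$

Take expectations, and bound the last term by Cauchy–Schwarz and (2). ∎

### D. Proof of Lemma 4

*Ridge error.* Put $\chi_t=A_t^\top(\mu-\tilde\mu_t)$ and $\Psi_t=\|\tilde\mu_t-\mu\|_{U_t}^2$. We have

$$U_{t+1}(\tilde\mu_{t+1}-\mu)=U_t(\tilde\mu_t-\mu)+\eta_tA_t.$$

The Sherman–Morrison formula and $\|A_t\|_{U_t^{-1}}\le1$ yield

$$\mathbb E\Psi_{t+1}\le\mathbb E\left[\Psi_t-\chi_t^2/2+g^2\|A_t\|^2_{U_{t+1}^{-1}}\right].$$

Also $\Psi_1\le c^2d^2$ and $\sum_t\|A_t\|^2_{U_{t+1}^{-1}}\le\log\det(U_{T+1}/c^2)\le K\log(1+T/K)$. Hence

$$\mathbb E\sum_t\chi_t^2\le2Z.\tag{7}$$

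*One update.* The matrix $P$ commutes with the coordinate projection onto the calibrated queues, and $\Sigma_t$ is supported on those queues. Thus $W$ stays block diagonal, and (4) changes only the calibrated block. On that block, $(W^+)^{-1}\preceq(\theta_t/c^2)I$.

Let $e$ be $\hat\mu-\mu$ with the uncalibrated coordinates set to zero, and put $\Phi=\|e\|_W^2$. Then $\|Pe+\Delta_t\|_{\Sigma_t}\le c\delta$, and

$$\Phi^+=\Phi+\|Pe\|_{\Sigma_t}^2+2e^\top\psi_t+\|\psi_t\|^2_{(W^+)^{-1}}.$$

By (4), $\mathbb E_t\psi_t=P\Sigma_t\Delta_t$. The two middle terms therefore have conditional mean

$$\|Pe+\Delta_t\|_{\Sigma_t}^2-\|\Delta_t\|_{\Sigma_t}^2.$$

The random part of $\psi_t$ is $P(A_t-\bar A_t)(\chi_t+\eta_t)$, and $\|A_t-\bar A_t\|^2\le2c^2$. Splitting into squared mean and variance gives

$$\mathbb E_t\|\psi_t\|^2_{(W^+)^{-1}}\le\theta_t\|\Delta_t\|_{\Sigma_t}^2+g^2\tau_t+2\theta_t\mathbb E_t\chi_t^2.$$

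Consequently,

$$(1-\theta_t)\|\Delta_t\|_{\Sigma_t}^2\le\Phi-\mathbb E_t\Phi^++c^2\delta^2+g^2\tau_t+2\theta_t\mathbb E_t\chi_t^2.\tag{8}$$

*Summation.* Let $\zeta_k$ be the total noise in the probes of queue $k$, so that $\mathbb E\zeta_k^2\le ng^2$. Queue $k$ enters $\Phi$ at the start of the stage or upon calibration. It then adds

$$\lambda_k(\mu_k^0-\mu_k)^2=\frac{(a_k\zeta_k/n-2c^2\mu_k)^2}{\lambda_k}\le\frac{2\zeta_k^2}n+\frac{8c^4\mu_k^2}{\lambda_k}.$$

Since $\theta_t$ is nondecreasing, the regular rounds form an initial segment of the ordinary rounds. Divide (8) by $\rho_t$, sum over them, and take expectations.

Because $\rho_t$ is nondecreasing and $\Phi\ge0$, the $\Phi$ terms telescope. They leave at most the additions above, each divided by $\rho_t$ at the next regular round. At that round $c^2/\lambda_k\le\theta_t$, so their expected total is at most $2Kg^2/\rho_0+8\vartheta c^2d^2$. By (7), the $\chi_t$ terms contribute at most $4\vartheta Z$. This proves (5).

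*Information.* We have $\tau_t\le\log\det W^+-\log\det W$. A calibration leaves $\det W/\prod_k\lambda_k$ unchanged, and $\sum'P\Sigma_tP$ has rank at most $r$. The arithmetic–geometric mean inequality gives

$${\sum}'\tau_t\le r\log\left(1+\frac{\sum'\operatorname{tr}\Sigma_t}{r\lambda}\right).$$

Now $\operatorname{tr}\Sigma_t\le c^2$, and by (2), $\operatorname{tr}\Sigma_t\le\mathbb E_t\|A_t-A_t^*\|^2\le\mathbb E_t\mathrm{reg}_t/\underline h$. Jensen's inequality proves (6). ∎

### E. Proof of Theorem 1

By Lemma 1, probes cost at most $KnB\le gK\sqrt T+2KB$. Ordinary rounds that are not regular cost at most $BT\pi_\lambda$ in expectation. Also $\sum_t\mathbb E\|\nu-\hat\nu_t\|^2_{H_t}\le F/4$. For either version of the algorithm, Lemma 3 and Cauchy–Schwarz give

$$\mathcal R\le gK\sqrt T+2KB+BT\pi_\lambda+\sqrt{F\mathcal R}+\sum_{\text{stages}}\mathbb E{\sum}'\left[r\rho_t+\frac{(\|\Delta_t\|_{\Sigma_t}+c\delta)^2}{4\rho_t}+2c\delta\right].\tag{9}$$

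In the one-stage version, $\delta=0$ and $r=K$. Put $D=\mathbb E\sum'\tau_t$ and $M=g^2(K+D)+\theta Z$. Jensen's inequality gives $\mathbb E\sum'K\rho_t\le\sqrt{KTM}$. Since $\tau_t\le K$, we have $K+D_{t-1}\ge D_t$, so

$$g^2\,\mathbb E{\sum}'\tau_t/\rho_t\le2g\sqrt{KTD}.$$

Apply (5) with $\rho_0=g/\sqrt T$ and $\vartheta=\sqrt{KT\theta/Z}$. The first and last terms of (9) total at most

$$\sqrt{KT}\left(\sqrt M+2g\sqrt K+g\sqrt D+6\sqrt{\theta Z}\right)\le(1+\sqrt{41})\sqrt{KTM}.$$

Using $\sqrt{F\mathcal R}\le\mathcal R/16+4F$, we obtain

$$\mathcal R\le8\sqrt{KTM}+3KB+5F+2BT\pi_\lambda.\tag{10}$$

For (a), take $\lambda=2c^2$. Then $\pi_\lambda=0$, and (6) gives $M\le\frac32g^2K(1+\log(1+T/K))+c^2d^2/2$. Substitute this into (10).

For (b), take $\lambda=\lambda^*$ and put $x=\mathcal R/(gK\sqrt T)$. By (6), $D\le K\log(1+8x\Gamma)$. Lemma 2 and $\sup_{y\ge0}y^2e^{-y}=4e^{-2}$ give $2BT\pi_\lambda\le70KB^3c^2/(gm)^2$. Also,

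$$8\sqrt{KTM}\le8g\sqrt{KT(K+D)}+\frac{4\sqrt T\theta Z}g,\qquad\frac{4\sqrt T\theta Z}g\le\frac{32Bc^2Z}{(gm)^2}.$$

Let $E=3KB+5F+70Bc^2(Z+KB^2)/(gm)^2$ and $Q=1+\log(128\Gamma)$. Since $B\ge20\bar hc^2$ and $m\le c$, we have $\Gamma\ge20$, and so $8\le Q\le3\log\Gamma$. As $1+8x\Gamma\le128\Gamma(1+x/16)$, inequality (10) becomes

$$x\le8\sqrt{Q+x/16}+\frac E{gK\sqrt T}\le8\sqrt Q+\frac x{11}+\frac E{gK\sqrt T}.$$

Thus $\mathcal R\le8.8\,gK\sqrt{3T\log\Gamma}+1.1E$, which implies (b). ∎

### F. Proof of Theorem 2

Implied constants depend only on the parameters allowed in $C$. Since $\mathcal R\le BT$, we may assume that $T$ is large.

We first bound $\delta$ in the second stage. Let $N'=\lfloor N/2\rfloor$. Except with probability $Ke^{-mN'/(8c)}$, every queue receives at least $mN'/2$ work in the first $N'$ rounds.

Every action played lies in $\mathcal X_t$. So either all rounds in $(N',N]$ use the full capacity, or one of them clears the entire backlog of some queue. In both cases, the first stage serves at least $mN'/2$ work. Probes account for $O(\sqrt T)$ of it, while $N\ge T/\sqrt{1+\log T}$. Hence $\|V\|_1\ge mN/5$ outside the exceptional event.

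Always $\delta\le d$, and $\delta\le|Y-V^\top\mu|/\|V\|$ when $V\ne0$. Since $\mathbb E(Y-V^\top\mu)^2\le g^2N$, we get

$$T\,\mathbb E\delta^2=O(T/N)=O(\sqrt\ell).\tag{11}$$

Take $\lambda=\lambda^*$. Then $\theta Z$, $\theta\ell$ and $T\pi_\lambda$ are all $O(1)$. Put $x=\mathcal R/\sqrt T$ and $y=\log(1+x)$. In each stage, (6) gives

$$\mathbb E{\sum}'\tau_t\le r\log\left(1+O(\min\{\sqrt T,\kappa^2x\})\right)\le r\ell+O(1+y).$$

Within a stage, $\rho_t$ is a constant $\rho$, so (5) applies with $\rho_0=\rho$ and $\vartheta=\theta/\rho$.

In the first stage, this gives $\mathbb E\sum'\|\Delta_t\|_{\Sigma_t}^2=O(\ell+y)$. That stage therefore contributes $O(\sqrt T(\ell^{1/4}+y))$ to (9).

In the second stage, $r=K-1$. By (5), (11) and Minkowski's inequality,

$$\left(\mathbb E{\sum}'(\|\Delta_t\|_{\Sigma_t}+c\delta)^2\right)^{1/2}\le g\sqrt{r\ell}+O(\ell^{1/4}+\sqrt y).$$

Also $T\,\mathbb E\delta=O(\sqrt T\ell^{1/4})$. With $\rho=\frac g2\sqrt{\ell/T}$, this stage contributes at most $gr\sqrt{T\ell}+O(\sqrt T(\ell^{1/4}+y))$.

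Since $y\le\sqrt x$ and $F=O(\sqrt T)$, inequality (9) yields

$$x\le(K-1)g\sqrt\ell+O(\ell^{1/4}+\sqrt x).$$

This implies $x=O(\sqrt\ell)$. Substituting that bound on the right proves the theorem. ∎

### G. Proof of Theorem 3

*Step 1: The instance.* Let $T$ be large and $L_0=T^2\mathbf1$. All lengths stay above $c$, so $\mathcal A_t=\{A\ge0:\|A\|_1\le c\}$. Let $\Pi$ be the orthogonal projection onto $\mathbf1^\perp$, and put $r=K-1$, $A^0=(c/K)\mathbf1$ and $x_t=\Pi A_t$. Draw

$$\mu=\frac d{2\sqrt K}\mathbf1+\phi,\qquad\phi\sim\mathcal N(0,\sigma^2\Pi),\qquad\sigma^2=T^{-1/4}.$$

This vector is admissible except with probability $e^{-\Omega(T^{1/4})}$, and $\mathrm{reg}_t=O(T^2+\|\phi\|)$. Inadmissible values therefore contribute $o(1)$ to the Bayes regret. It suffices to bound the Bayes regret from below.

Set $(\epsilon,\beta)=(0,4)$ in case (a), and $(\epsilon,\beta)=(T^{-1/2},1/(1-\epsilon))$ in case (b). Define

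$$\ell'=1+\log\min\left\{\kappa^2,\frac{\sqrt T}{\log T}\right\}-2\epsilon,\qquad\alpha=\frac{\ell'}T,\qquad\rho=rg\sqrt{\frac\alpha\beta},$$

$$h_t=\bar h\exp\big(-\epsilon-\min\{\alpha t,\ell'-1\}\big).$$

Then $\ell'=(1-o(1))\ell$ and $h_T\ge\bar h\log T/\sqrt T$, so $\rho=o(h_T)$. The schedule is constant over a final interval of length $1/\alpha$. Comparison with an integral gives

$$\alpha\sum_{t=l+1}^Th_t\le h_l\qquad(0\le l\le T).\tag{12}$$

Let $\omega_t=\bar w\sqrt{h_t/\bar h}$. Then $H(\omega_t\mathbf1)=h_t\Pi+s\xi\omega_t^2(I-\Pi)$.

Before round $t$, the posterior of $\phi$ is Gaussian on $\mathbf1^\perp$. Denote its mean by $\hat\phi_t$ and its covariance by $C_t$. On that space, $C_t^{-1}=\sigma^{-2}I+g^{-2}\sum_{l<t}x_lx_l^\top$. Hence

$$\operatorname{tr}C_t\ge\frac{r^2g^2}{J_t},\qquad J_t\triangleq\frac{rg^2}{\sigma^2}+\sum_{l<t}\|x_l\|^2.\tag{13}$$

Let $\bar u_t=\mathbb E_tu_t$, and let $A_t^\dagger$ be its maximizer. The expected regret of round $t$ is $\mathbb E(X_t+Y_t)$, where

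$$X_t=\bar u_t(A_t^\dagger)-\bar u_t(A_t)\ge0,\qquad Y_t=\mathbb E_t\max_Au_t(A)-\bar u_t(A_t^\dagger)\ge0.$$

We will show that the Bayes regret is at least $(1-o(1))\rho T$, which gives both parts. We may assume $\mathbb E\sum_tX_t\le\rho T$, since otherwise we are done.

Put $c_0=c/(2K)$. Call round $t$ *good* if $A_t^\dagger=A^0+z_t$ with $z_t\perp\mathbf1$ and $\|z_t\|\le c_0$. In each case we choose the weights and a last round $T'$, with $\{t\le T'\}$ known before round $t$. We show that the expected number of good rounds up to $T'$ is $(1-o(1))T$, and that

$$\mathbb E\sum_{t\le T'}h_t\|x_t\|^2\le\beta\,\mathbb E\sum_{t\le T'}X_t+O(T^{1/4}).\tag{14}$$

*Step 2: Deterministic weights.* In case (a), take $w_t=\omega_t\mathbf1$ and $T'=T$. On $\mathcal A_t$, the function $\bar u_t$ increases strictly along $\mathbf1$. So $A_t^\dagger=A^0+z_t$ with $z_t\perp\mathbf1$, and $\bar u_t(A_t)\le\bar u_t(A^0+x_t)$. For $z\perp\mathbf1$,

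$$\bar u_t(A^0+z)=\text{const}-h_t\|z-o_t\|^2,\qquad o_t=\Pi L_{t-1}+\frac{\hat\phi_t}{2h_t}.$$

Thus $z_t$ is the projection of $o_t$ onto $\{z\perp\mathbf1:A^0+z\ge0\}$. Every $z$ in this set satisfies $\|z-o_t\|^2\ge\|z-z_t\|^2+\|z_t-o_t\|^2$. Taking $z=x_t$ and $z=0$ gives, respectively,

$$X_t\ge h_t\|x_t-z_t\|^2,\qquad X_t\ge h_t\big(\|o_t-x_t\|^2-\|o_t\|^2+\|z_t\|^2\big).\tag{15}$$

Let $j_t=1/h_{t+1}-1/h_t\ge0$. The queue dynamics give

$$o_{t+1}=(o_t-x_t)+\frac{j_t\hat\phi_t}2+\frac{\hat\phi_{t+1}-\hat\phi_t}{2h_{t+1}}.$$

The last term is a martingale increment, so it is orthogonal to the others in $L^2$. Applying Cauchy–Schwarz to the first two terms, with weights $1/h_t$ and $j_t$, gives

$$h_{t+1}\mathbb E\|o_{t+1}\|^2\le h_t\mathbb E\|o_t-x_t\|^2+\frac{j_tr\sigma^2}4+\frac{\mathbb E\|\hat\phi_{t+1}-\hat\phi_t\|^2}{4h_T}.$$

Summed over $t<T$, the last two terms total at most $r\sigma^2/(2h_T)=O(T^{1/4})$. Since $o_1=0$, the second inequality of (15) telescopes to

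$$\mathbb E\sum_th_t\|z_t\|^2\le\mathbb E\sum_tX_t+O(T^{1/4}).$$

Together with the first inequality of (15), this proves (14) with $\beta=4$. It also bounds the expected number of rounds that are not good by $(\rho T+O(T^{1/4}))/(h_Tc_0^2)=o(T)$.

*Step 3: History-dependent weights.* In case (b), consider the equation

$$2\Pi H(\mathbf1+z)y+p=0\tag{16}$$

in the unknown $z\perp\mathbf1$, with parameters $y\in\mathbb R^K$ and $p\perp\mathbf1$. It holds at $(z,y,p)=(0,\mathbf1,0)$. The derivative in $z$ at that point is $2s(2\xi+1/K)$ times the identity. By the implicit function theorem, nearby parameters have a solution with $\|z\|=O(\|y-\mathbf1\|+\|p\|)$.

Let $T'\le T$ be the last round before $\|\hat\phi_t\|$ first exceeds $1$. Doob's inequality gives $\mathbb P(T'<T)\le r\sigma^2=o(1)$. For $t\le T'$, solve (16) with

$$y=\frac{L_{t-1}+\nu-A^0}{T^2}=\mathbf1+O(1/T),\qquad p=\frac{\hat\phi_t}{\omega_t^2T^2}=O(1/T),$$

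and set $w_t=\omega_t(\mathbf1+z)$. After $T'$, use any admissible weights. Since $\|z\|=O(1/T)=o(\epsilon)$, the weights lie in $[\bar w/\kappa,\bar w]$, and

$$(1-\epsilon)H(\omega_t\mathbf1)\preceq H_t\preceq(1+\epsilon)H(\omega_t\mathbf1).$$

By (16), $\nabla\bar u_t(A^0)$ is a multiple of $\mathbf1$. The multiple is positive, because $\mathbf1^\top H(\mathbf1+z)y\to s\xi K>0$. Hence $A_t^\dagger=A^0$, and every round up to $T'$ is good. As in (2), $X_t\ge(1-\epsilon)h_t\|x_t\|^2$, which proves (14).

*Step 4: The cost of uncertainty.* Consider a good round $t\le T'$ in either case, and put $h=(1+\epsilon)h_t$. Every displacement of $A_t^\dagger$ in $\mathbf1^\perp$ of norm at most $c_0$ is feasible. So $\Pi\nabla\bar u_t(A_t^\dagger)=0$, and

$$Y_t\ge\mathbb E_tf(\|\phi-\hat\phi_t\|),\qquad f(a)\triangleq\max_{0\le z\le c_0}(az-hz^2).$$

The function $f$ is nonnegative and nondecreasing, and it equals $a^2/(4h)$ for $a\le2hc_0$. Therefore

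$$f(a)\ge\frac{a^2}{4h}-\frac{a^4}{16h^3c_0^2}\qquad(a\ge0).$$

Let $\rho'=\min\{\rho,r^2g^2/(4hJ_t)\}$. By (13), we can scale $\phi-\hat\phi_t$ by a factor at most one so that its second moment is $4h\rho'$. The fourth moment of the norm of a centered Gaussian vector is at most three times the square of its second moment. Using $\rho=o(h_T)$,

$$Y_t\ge\rho'-\frac{3\rho'^2}{hc_0^2}\ge(1-o(1))\min\left\{\rho,\frac{r^2g^2}{4h_tJ_t}\right\}\ge(1-o(1))\rho-\frac\alpha\beta h_tJ_t.$$

The last step uses $r^2g^2/(4h_tJ_t)+\alpha h_tJ_t/\beta\ge\rho$.

In all other rounds, $Y_t\ge0$. Summing, and applying (12) and then (14), we find

$$\begin{aligned}\mathbb E\sum_{t\le T'}Y_t&\ge(1-o(1))\rho T-\frac1\beta\left(\frac{\bar hrg^2}{\sigma^2}+\mathbb E\sum_{t\le T'}h_t\|x_t\|^2\right)\\&\ge(1-o(1))\rho T-\mathbb E\sum_{t\le T'}X_t-O(T^{1/4}).\end{aligned}$$

The Bayes regret is thus at least $(1-o(1))(K-1)g\sqrt{T\ell/\beta}$. This proves (a) and (b). ∎

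## VIII. Conclusion

We determined the minimax expected regret of QLBF for positive arrival rates, including the leading constant when the range of the weights is unbounded. The factor beyond $\sqrt T$ comes from that range, and it disappears when the range is bounded.

Our guarantees are in expectation and use the one-step benchmark of [1]. We have not proved matching tail bounds, and we do not claim a polynomial-time solver for (3). The exact constant for bounded $\kappa$ also remains open.

## References

[1] X. Wang, H. Xie, and J. C. S. Lui, "Analyzing queueing problems via bandits with linear reward & nonlinear workload fairness," *IEEE Trans. Mobile Comput.*, 2024, doi: 10.1109/TMC.2023.3276158.

[2] S. Krishnasamy, R. Sen, R. Johari, and S. Shakkottai, "Regret of queueing bandits," in *Proc. NeurIPS*, 2016.

[3] S. Bae and D. Lee, "Algorithm for contextual queueing bandits with rate-optimal queue length regret," arXiv:2606.09668.

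[4] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Proc. NeurIPS*, 2011.

[5] Y. Li, Y. Wang, and Y. Zhou, "Nearly minimax-optimal regret for linearly parameterized bandits," in *Proc. COLT*, 2019.

[6] Y. Li, Y. Wang, X. Chen, and Y. Zhou, "Tight regret bounds for infinite-armed linear contextual bandits," arXiv:1905.01435.

[7] D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert, "Adapting to misspecification in contextual bandits," in *Proc. NeurIPS*, 2020.

[8] P. Rusmevichientong and J. N. Tsitsiklis, "Linearly parameterized bandits," *Math. Oper. Res.*, vol. 35, no. 2, pp. 395–411, 2010.

[9] R. Zhang, H. Hadiji, and R. Combes, "Linear bandits on ellipsoids: Minimax optimal algorithms," in *Proc. COLT*, 2025.

[10] K. Wang, "Arm elimination is optimal for linear bandits," arXiv:2612.23457.

[11] A. Gopalan, "Efficient randomized sampling for linear bandits with optimal minimax regret," arXiv:2612.40460.

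[12] K. Greenewald, A. Tewari, P. Klasnja, and S. Murphy, "Action centered contextual bandits," in *Proc. NeurIPS*, 2017.

[13] A. Krishnamurthy, Z. S. Wu, and V. Syrgkanis, "Semiparametric contextual bandits," in *Proc. ICML*, 2018.

[14] M. Dudík, J. Langford, and L. Li, "Doubly robust policy evaluation and learning," in *Proc. ICML*, 2011.
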